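# Can a Learned Risk Score Be Exactly Fair?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinberg et al. (2017) call a risk score fair if it is calibrated within groups and balanced on both classes. They assume the distribution is known. We determine when these conditions can hold exactly given only samples, with probabilities taken over the training data as in conformal prediction. Balance, which includes equalized odds, can hold exactly for every distribution at every sample size, without using the group at prediction time. On non-degenerate distributions this costs $O(N^{-1/2})$ in accuracy, which is nearly optimal. On degenerate ones, every exact learner is uninformative. Calibration behaves differently: with a fixed sample size, it fails at almost every distribution. With a random sample size and a margin condition, all the conditions can hold exactly at once, and we characterize the best loss attainable locally.

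## 1 INTRODUCTION

Fairness conditions are stated as equalities, but learning algorithms only satisfy them approximately. Consider a lender that refits its risk model every month, and wants applicants who would repay to receive the same average score in every group. Standard methods promise a disparity of order $N^{-1/2}$ from $N$ examples. They do not say whether that disparity is noise, which averages out over the months, or a bias that falls on the same group every time.

Kleinberg et al. (2017) showed that calibration and balance are compatible only under perfect prediction or equal base rates, and asked for accurate fair scores in the latter case. Their model takes the risks as known, and a footnote names unknown risks as an important version of the problem. Work on that version has generally replaced the equalities by tolerances. The exception we know of is demographic parity for predictors that see the group, where ranks give an exact guarantee (Chzhen et al., 2020; Chzhen and Schreuder, 2022).

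Several questions remain. Is an exact guarantee possible when the score cannot see the group, or when the condition involves the label? What does it cost? Can it include calibration?

**Our Contributions.** In Section 3, we give a polynomial-time post-processing method that is exactly balanced for every distribution, on any feature space and for any number of groups. It yields a learner that approaches the best balanced loss at every non-degenerate distribution.

In Section 4, we show that non-degeneracy is necessary, and that our dependence on the sample size and conditioning is optimal up to the square root of a logarithm.

In Section 5, we show that a learner with a fixed sample size can be exactly calibrated only on a null set of distributions.

In Section 6, we let the learner decide when to stop. Under a margin condition, it then achieves calibration and balance exactly, with polynomial expected sample size. For almost every distribution with equal base rates and enough feature values, we find the best loss compatible with exact fairness on a neighborhood.

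## 2 FAIR RISK SCORES

**Setting 1.** There are $k\ge2$ groups. Group $a$ has an unknown distribution $P_a$ over $\mathcal X\times\{0,1\}$, with expectation $\mathbb E_a$ and base rate $\mu_a=\mathbb E_aY\in(0,1)$. We write $P=(P_1,\dots,P_k)$, $Q_{ay}$ for the law of $X$ given $Y=y$ in group $a$, and $Qf=\int f\,dQ$. A *draw* consists of one independent example from each group.

A *learner* reads $T$ draws and outputs a function $\hat h:\mathcal X\to[0,1]$. It may be randomized, and $T$ may be a stopping time. A new individual receives the score $V=\hat h(X)$. The *mean score* is $\bar h_P(x)=\mathbb E\,\hat h(x)$.

Following Kleinberg et al., the loss is $\mathcal L_P=\frac1k\sum_a\mathbb E_a|V-Y|$, which depends only on $\bar h_P$. We drop their assumption that the label is independent of the group given $X$. Our algorithms cover their model as a special case, while our lower bounds concern the unrestricted model.

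### 2.1 Notions of Exactness

**Definition 1.** A learner that halts almost surely under $P$ is

- *exactly balanced* at $P$ if, for each $y$, $\mathbb E_a[V\mid Y=y]$ does not depend on $a$;
- *exactly calibrated* at $P$ if $\mathbb E_a[Y\mid V]=V$ for every $a$;
- *exactly fair* at $P$ if it is both.

These expectations include the training data.

If we predict $1$ with probability $V$, then balance is equalized odds (Hardt et al., 2016) and $\mathcal L_P$ is the error rate. Averaging over the training data is unavoidable.

**Observation 2.** Let $\mathcal X$ be finite. Suppose that, under every $P$ of full support, a learner almost surely outputs a function that is itself balanced. Then under these $P$ its output is almost surely constant.

Indeed, events determined by finitely many draws have the same null sets under all such $P$. The output is therefore balanced for all rational $P$ of full support at once, and by continuity for all $P$. Taking the $Q_{ay}$ to be point masses shows that it is constant.

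Let $m=2(k-1)$. The *disparity* $Df\in\mathbb R^m$ has coordinates $Q_{ay}f-Q_{1y}f$, for $a\ge2$ and $y\in\{0,1\}$. Exact balance says that $D\bar h_P=0$. We call $P$ *non-degenerate* if the $m$ signed measures $Q_{ay}-Q_{1y}$ are linearly independent. For finite $\mathcal X$ with $|\mathcal X|>m$, almost every $P$ is non-degenerate.

### 2.2 Related Work

Pleiss et al. (2017), Reich and Vijaykumar (2021), and Benger and Ligett (2026) construct predictors satisfying related exact conditions from population quantities. From samples, Woodworth et al. (2017) and Agarwal et al. (2018) obtain equalized odds up to $O(N^{-1/2})$. Hou and Zhang (2024) give distribution-free guarantees with a positive tolerance, including for group-blind rules. The closest results to ours are the rank-based guarantees cited above, which also average over the training data.

For calibration, Venn predictors are exact but output several candidate scores (Vovk and Petej, 2014). Gupta et al. (2020) study limits on distribution-free approximate calibration, and Collina et al. (2026) study the sample complexity of approximate multicalibration.

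Exact simulation from samples is the subject of Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005), which Dughmi et al. (2017) used to obtain exact incentive compatibility. Our constructions borrow three other tools: unbiased estimates of determinants, as used by Kong (2020) in peer prediction; the balanced half-samples of McCarthy (1969); and the drift-plus-penalty rule (Neely, 2010).

## 3 EXACT BALANCE FROM A FIXED SAMPLE

Suppose we have a nearly balanced score $h:\mathcal X\to[0,1]$, and a *probe* $\varphi:\mathcal X\to\mathbb R^m$ with $\|\varphi(x)\|\le1$. Let $G=D\varphi$ be the $m\times m$ matrix with columns $D\varphi_j$. If $P$ were known, we could subtract $\langle G^{-1}Dh,\varphi\rangle$ from $h$. With samples, inverting an estimate of $G$ introduces bias, and so does clipping the result to $[0,1]$. We avoid both steps.

**Theorem 3.** There is a polynomial-time learner that takes $h$, $\varphi$, numbers $\beta\ge0$ and $\gamma>0$, and any fixed number of draws, and has the following properties.

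1. It is exactly balanced at every $P$.
2. Let $n$ be the smallest number of examples in any of the $2k$ group–label cells. If $\|Dh\|\le\beta$, $\det G>0$ and $\sigma_{\min}(G)\ge\gamma$, then conditionally on the labels,
$$\mathbb E\sup_x|\hat h(x)-h(x)|\ \le\ \rho:=\frac{2\beta+30\,m^{3/2}/\sqrt n}{\gamma}.$$

Poor inputs can thus hurt accuracy, but never exactness. Part 2 also shows that the realized function $\hat h$ keeps the loss and the approximate balance of $h$, up to $O(\rho)$ in expectation.

**The algorithm.** If $n<2m$ or $\rho>1$, output the constant $1/2$. Otherwise, let $s$ be the largest power of two with $ms\le n$, and set
$$\delta=\sqrt\rho,\qquad \tau=\frac{\delta\gamma}2,\qquad \eta=\frac{46m}{s\tau^2},\qquad \psi(x)=\big(2h(x)-1,\ \delta\varphi(x)\big).$$

1. Form $m$ disjoint blocks of $s$ tuples, where a tuple contains one feature $X_{ay}$ from each cell. Each tuple gives an $m\times(m+1)$ matrix $Z$ with rows $\psi(X_{ay})-\psi(X_{1y})$.
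2. For any such matrix, let $K(Z)=g\big((ZZ^\top)^{1/2}\big)$, where $g(t)=1/\max(|t|,\tau)$ acts on eigenvalues.
3. Each of the $s-1$ non-constant rows $r$ of the Sylvester–Hadamard matrix of order $s$ splits a block into halves. Let $Z_r^+$ and $Z_r^-$ be the means of the halves. For each block, compute
$$W=\frac1{2(s-1)}\sum_r\big[K(Z_r^+)Z_r^-+K(Z_r^-)Z_r^+\big].$$
4. Let $\widehat W$ be the matrix whose $i$th row is the $i$th row of $W$ from block $i$. Output
$$\hat h(x)=\frac12+\frac1{2\sqrt{1+\delta^2}\,(1+\eta)^m}\det\begin{pmatrix}\psi(x)\\ \widehat W\end{pmatrix}.$$

The rows of $\widehat W$ are independent, so expectation passes inside the determinant. Each disparity of the mean score is then a multiple of a determinant with a repeated row.

The difficulty is to keep $\hat h$ in $[0,1]$ on *every* dataset while hardly shrinking it. A single split would not do, since its halves might disagree badly. By Parseval's identity, however, no dataset can make many of the Hadamard splits disagree. Appendix A gives the proof.

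The inputs can themselves be learned from half of the sample.

**Corollary 4.** Let $\mathcal X$ be a standard Borel space. There is a sequence of learners, the $N$th using $N$ draws, each exactly balanced at every $P$. At every non-degenerate $P$, their loss converges to the infimum of the loss over balanced scores.

## 4 WHAT DOES EXACT BALANCE COST?

When all groups have the same distribution, every score is balanced. One might expect this case to be easy. For an exact learner it is the hardest, because the learner must also handle tiny differences between the groups in every direction.

**Proposition 5.** If a learner with a fixed sample size is exactly balanced at every distribution, then $\bar h_P$ is constant at every degenerate $P$.

For a quantitative version, take two groups with base rate $1/2$, and features $(X_1,X_2)\in\{0,1\}\times\{\pm1\}$. The bit $X_1$ is $Y$ flipped with probability $1/4$. The bit $X_2$ is independent of $(X_1,Y)$, with mean $-\gamma$ in group 1 and $\gamma\in(0,1]$ in group 2. Call this distribution $P^\gamma$.

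The score $h(x)=x_1$ is balanced and has the optimal loss $1/4$. The probe $\varphi(x)=x_2(1-x_1,x_1)$ has $\det G>0$ and $\sigma_{\min}(G)=\gamma$. With $N$ draws, Theorem 3 therefore gives loss $1/4+O(\sigma)$, where $\sigma=1/(\gamma\sqrt N)$.

**Proposition 6.** There is a universal $c>0$ such that, if $\sigma\le1$, every learner that uses $N$ draws and is exactly balanced at every distribution satisfies
$$\mathcal L_{P^\gamma}\ \ge\ \frac14+\frac{c\,\sigma}{\sqrt{2+\log(1/\sigma)}}.$$

This holds even for a learner designed with $P^\gamma$ in mind. Both propositions are proved in Appendix B.

## 5 CAN A FIXED SAMPLE GIVE EXACT CALIBRATION?

Let $\mathcal X$ be finite, and let $\mathcal E$ be the set of distributions with full support and a common base rate $\mu$. Parameterized by $\mu$ and the $Q_{ay}$, this is a connected open set.

No learner is exactly calibrated on all of $\mathcal E$: when the features are uninformative, it would have to output $\mu$ itself. We might hope to succeed on a small region of informative distributions. With a fixed sample size, even this fails.

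**Proposition 7.** Suppose that, for some $P_0\in\mathcal E$, a learner has $\mathbb E_{P_0}C^T<\infty$ for every $C>1$. This holds in particular when $T$ is fixed. Then the set of $P\in\mathcal E$ at which it is exactly calibrated has Lebesgue measure zero.

The proof (Appendix C) combines two known ideas. Fast stopping makes expectations analytic in the distribution (Nacu and Peres, 2005). A moment condition that holds on a positive-measure part of an analytic family then holds throughout, as Kamath et al. (2021, Section 5) argue for invariant predictors. Calibration on a small region would thus extend to the uninformative distributions.

## 6 EXACT FAIRNESS WITH A RANDOM SAMPLE SIZE

Proposition 7 leaves room for a sample size with geometric tails, and this turns out to be enough.

Let $\mathcal X$ be arbitrary, let $S\subset[0,1]$ be finite, and let $\mathcal H$ be a finite class of functions $\mathcal X\to S$. For a draw $\omega=(X_a,Y_a)_{a\le k}$, define $\ell(h,\omega)=\frac1k\sum_a|h(X_a)-Y_a|$ and
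$$\xi(h,\omega)=\frac1{\sqrt{2k}}\Big(\big((Y_a-v)\mathbb 1\{h(X_a)=v\}\big)_{a\le k,\,v\in S},\ \big(Y_ah(X_a)-Y_1h(X_1)\big)_{a\ge2}\Big).$$
Then $\|\xi\|\le1$. Let $c_P(h)=\mathbb E\,\xi(h,\omega)$, extended linearly to mixtures.

With equal base rates, a mixture is fair if and only if $c_P$ vanishes on it. The first coordinates express calibration, and the others express balance on $Y=1$. Balance on $Y=0$ follows from $\mathbb E_aV=\mu$.

The *margin* of $P$ is $\min_{\|u\|=1}\max_{h\in\mathcal H}\langle u,c_P(h)\rangle$. It is positive when the origin is interior to the convex hull of the vectors $c_P(h)$.

**The algorithm.** Given $\varepsilon,\kappa\in(0,1]$, set $\theta=\varepsilon\kappa/84$, $\lambda=8/\kappa$, $n_0=\lceil2(1+2\lambda)^2\varepsilon^{-2}\log|\mathcal H|\rceil$ and $u_0=0$. In round $t=0,1,\dots$:

1. Choose $h_t\in\mathcal H$ minimizing the average of $\ell(h,\omega)+\lambda\langle u_t,\xi(h,\omega)\rangle$ over $n_0$ fresh draws.
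2. Let $s_t=1-\|u_t\|^2$. With probability $q_t=\theta^2s_t$, stop and output $h_t$.
3. Otherwise take one more draw $\omega$, let $\xi_t=\xi(h_t,\omega)$, and set
$$u_{t+1}=\frac{u_t+\theta s_t\xi_t}{1-q_t}.$$

The vector $u_t$ estimates the unfairness of the outputs that the learner might already have returned, relative to the probability of still running. As this debt approaches its limit, the learner becomes reluctant to stop, which leaves later rounds enough probability to cancel it.

**Theorem 8.** At every $P$ with equal base rates and margin at least $\kappa$, this learner is exactly fair. Its loss is at most $\varepsilon$ above that of the best fair mixture of $\mathcal H$. Its sample size has geometric tails and mean $O(\varepsilon^{-4}\kappa^{-5}\log|\mathcal H|)$.

For finite $\mathcal X$ and $\mathcal H=S^{\mathcal X}$, step 1 separates over $x$, so each round takes polynomial time. If we delete the balance coordinates from $\xi$ and from the margin, the same proof gives exact calibration for arbitrary base rates.

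**How restrictive is the margin?** Locally, it costs nothing beyond what exactness already demands. Return to finite $\mathcal X$. An *assignment* gives probabilities $f(v\mid x)$ to finitely many scores $v$. Call $v$ *robust* at $P$ if some strictly positive $z:\mathcal X\to(0,1]$ has
$$\mathbb E_a[(Y-v)z(X)]=0\quad\text{for all }a.$$
Let $\mathcal L^\circ(P)$ be the infimum of the loss over fair assignments that use only robust scores.

**Theorem 9.** Let $P\in\mathcal E$ have linearly independent laws $Q_{ay}$, as almost every $P\in\mathcal E$ does when $|\mathcal X|\ge2k$. Among learners that are exactly fair on some neighborhood of $P$ in $\mathcal E$, the infimum of $\mathcal L_P$ equals $\mathcal L^\circ(P)$. The learners of Theorem 8 approach this infimum. It is strictly smaller than the loss $2\mu(1-\mu)$ of the constant score $\mu$.

Both theorems are proved in Appendix D.

## 7 DISCUSSION

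Balance and calibration are both equalities between expectations, but they respond very differently to sampling. Balance can be made exact with no assumptions and a fixed sample size. Its price is accuracy on distributions that are nearly degenerate. Calibration needs both a restriction on the distribution and an unbounded sample size. Geometric tails suffice, and super-exponential tails do not.

Our guarantees remove systematic disparity. By Observation 2, fluctuations from one training set to another must remain. We have not determined the optimal dependence on $k$ in Theorem 3, or on $\varepsilon$ and $\kappa$ in Theorem 8.

## References

- A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford and H. Wallach (2018). A reductions approach to fair classification. *ICML*.
- E. Benger and K. Ligett (2026). Fair decisions from calibrated scores: achieving optimal classification while satisfying sufficiency. arXiv:2602.07285.
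- E. Chzhen, C. Denis, M. Hebiri, L. Oneto and M. Pontil (2020). Fair regression with Wasserstein barycenters. *NeurIPS*.
- E. Chzhen and N. Schreuder (2022). A minimax framework for quantifying risk-fairness trade-off in regression. *Annals of Statistics*.
- N. Collina, J. Lu, G. Noarov and A. Roth (2026). The sample complexity of multicalibration. arXiv:2604.21923.
- S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh (2017). Bernoulli factories and black-box reductions in mechanism design. *STOC*.
- C. Gupta, A. Podkopaev and A. Ramdas (2020). Distribution-free binary classification: prediction sets, confidence intervals and calibration. *NeurIPS*.
- M. Hardt, E. Price and N. Srebro (2016). Equality of opportunity in supervised learning. *NeurIPS*.
- X. Hou and L. Zhang (2024). Finite-sample and distribution-free fair classification: optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv preprint.
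- P. Kamath, A. Tangella, D. J. Sutherland and N. Srebro (2021). Does invariant risk minimization capture invariance? *AISTATS*.
- M. Keane and G. O'Brien (1994). A Bernoulli factory. *ACM TOMACS*.
- J. Kleinberg, S. Mullainathan and M. Raghavan (2017). Inherent trade-offs in the fair determination of risk scores. *ITCS*.
- Y. Kong (2020). Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*.
- P. McCarthy (1969). Pseudo-replication: half samples. *Review of the International Statistical Institute*.
- L. Mirsky (1960). Symmetric gauge functions and unitarily invariant norms. *Quarterly Journal of Mathematics*.
- B. Mityagin (2015). The zero set of a real analytic function. arXiv:1512.07276.
- Ş. Nacu and Y. Peres (2005). Fast simulation of new coins from old. *Annals of Applied Probability*.
- M. Neely (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.
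- G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg and K. Weinberger (2017). On fairness and calibration. *NeurIPS*.
- C. L. Reich and S. Vijaykumar (2021). A possibility in algorithmic fairness: can calibration and equal error rates be reconciled? *FORC*.
- H. Richter (1957). Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVM*.
- V. Vovk and I. Petej (2014). Venn–Abers predictors. *UAI*.
- B. Woodworth, S. Gunasekar, M. Ohannessian and N. Srebro (2017). Learning non-discriminatory predictors. *COLT*.

## A More details on exact balance (Section 3)

### A.1 Proof of Theorem 3

Condition on the labels. The features in cell $(a,y)$ are then independent samples from $Q_{ay}$. Balance is linear in the mean score, so it suffices to prove it conditionally.

The constant output is balanced, and satisfies part 2 whenever $\rho>1$. Under the hypotheses of part 2, $\gamma\le\|G\|_F/\sqrt m\le2$, so $n<2m$ implies $\rho>1$. We may therefore assume $n\ge2m$ and $\rho\le1$. Then $s\ge2$ and $s>n/(2m)$. Since $\|\psi(x)\|^2\le1+\delta^2\le2$, every tuple satisfies
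$$\|Z\|_F^2\le8m,\qquad \mathbb EZ=M:=D\psi=[\,2Dh,\ \delta G\,].$$

**The output lies in $[0,1]$.** By construction, $K(Z)$ is positive definite and $\|K(Z)Z\|_{\rm op}\le1$.

The function $g$ is $\tau^{-2}$-Lipschitz. For symmetric $H,H'$ with orthonormal eigenpairs $(\lambda_i,e_i)$ and $(\lambda'_j,e'_j)$,
$$\|g(H)-g(H')\|_F^2=\sum_{i,j}\big(g(\lambda_i)-g(\lambda'_j)\big)^2\langle e_i,e'_j\rangle^2\le\tau^{-4}\|H-H'\|_F^2.$$
Take $H=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. Since $g$ is even, the upper left block of $g(H)$ is $K(Z)$. Hence
$$\|K(Z)-K(Z')\|_F\le\sqrt2\,\tau^{-2}\|Z-Z'\|_F.\tag{1}$$

Fix a block $Z_1,\dots,Z_s$. We have $Z_r^+-Z_r^-=\frac2s\sum_tr_tZ_t$, and the vectors $r/\sqrt s$ are orthonormal. Therefore
$$\sum_r\|Z_r^+-Z_r^-\|_F^2\le\frac4s\sum_t\|Z_t\|_F^2\le32m.\tag{2}$$
Writing $K_r^\pm=K(Z_r^\pm)$,
$$K_r^+Z_r^-+K_r^-Z_r^+=K_r^+Z_r^++K_r^-Z_r^--(K_r^+-K_r^-)(Z_r^+-Z_r^-).$$
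By (1) and (2), on every dataset,
$$\|W\|_{\rm op}\le1+\frac{32\sqrt2\,m}{2(s-1)\tau^2}\le1+\eta.$$

Every row of $\widehat W$ thus has norm at most $1+\eta$. Define $w=(w_0,w')\in\mathbb R\times\mathbb R^m$ by
$$\langle w,z\rangle=(1+\eta)^{-m}\det\begin{pmatrix}z\\ \widehat W\end{pmatrix}.$$
Hadamard's inequality gives $\|w\|\le1$. Hence $2\hat h(x)-1=\langle w,\psi(x)\rangle/\sqrt{1+\delta^2}$ lies in $[-1,1]$.

**Part 1.** Let $\tilde Z$ be the mean of $s/2$ independent tuple matrices, and let $\bar K=\mathbb EK(\tilde Z)$. The two halves of each split are independent, so $\mathbb EW=\bar KM$. The determinant is multilinear and the rows of $\widehat W$ are independent, so
$$\mathbb E\det\begin{pmatrix}z\\ \widehat W\end{pmatrix}=\det\begin{pmatrix}z\\ \bar KM\end{pmatrix}=\det\bar K\cdot\det\begin{pmatrix}z\\ M\end{pmatrix}.\tag{3}$$
Put $z=\psi(x)$. Applying the $i$th coordinate of $D$ replaces the top row by the $i$th row of $M$, which makes the determinant zero. Since $D$ also annihilates constants, $D\bar h_P=0$.

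**Part 2.** We have $1-w_0/\sqrt{1+\delta^2}\le\delta^2/2+(1-w_0)$. Since $\|w'\|^2\le1-w_0^2\le2(1-w_0)$, we also have $\delta\|w'\|\le\delta^2/2+(1-w_0)$. Thus
$$\sup_x|\hat h(x)-h(x)|\le\frac12\Big(1-\frac{w_0}{\sqrt{1+\delta^2}}+\delta\|w'\|\Big)\le\frac\rho2+(1-w_0).\tag{4}$$
By (3), $\mathbb Ew_0=(1+\eta)^{-m}\det\bar K\,\det(\delta G)>0$. We bound this from below.

Let $\Sigma=MM^\top$, so that $\Sigma\succeq\delta^2GG^\top\succeq4\tau^2I$. Let $\Delta=\tilde Z-M$, so that $\mathbb E\Delta=0$ and $\mathbb E\|\Delta\|_F^2\le16m/s$. We can write $K(\tilde Z)^{-2}=\tilde Z\tilde Z^\top+J$, where $J$ is the positive part of $\tau^2I-\tilde Z\tilde Z^\top$. Every singular value of $M$ is at least $2\tau$, so
$$\operatorname{tr}J\le\tau^2\,\#\{i:\sigma_i(\tilde Z)<\tau\}\le\sum_i\big(\sigma_i(\tilde Z)-\sigma_i(M)\big)^2\le\|\Delta\|_F^2.$$
The last step is the inequality of Mirsky (1960). It follows that $\mathbb EK(\tilde Z)^{-2}-\Sigma=\mathbb E[\Delta\Delta^\top+J]$ is positive semidefinite, with trace at most $32m/s$. Using concavity of $\log\det$ twice,
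$$\begin{aligned}\log\det\bar K&\ge-\tfrac12\mathbb E\log\det K(\tilde Z)^{-2}\\&\ge-\tfrac12\log\det\Sigma-\tfrac12\operatorname{tr}\big(\Sigma^{-1}\mathbb E[\Delta\Delta^\top+J]\big)\ \ge\ -\tfrac12\log\det\Sigma-\frac{4m}{s\tau^2}.\end{aligned}$$
The matrix determinant lemma gives
$$\det\Sigma=\det(\delta G)^2\big(1+\|2(\delta G)^{-1}Dh\|^2\big)\le\det(\delta G)^2e^{\beta^2/\tau^2}.$$
Combining these bounds,
$$1-\mathbb Ew_0\le-\log\mathbb Ew_0\le\frac{\beta^2}{2\tau^2}+\frac{4m}{s\tau^2}+m\eta\le\frac{2\beta^2+400m^3/n}{\rho\gamma^2}\le\frac\rho2.$$
Together with (4), this proves part 2. ∎

### A.2 Proof of Corollary 4

Fix nested finite partitions $\Pi_N$ that generate the Borel sets, with $|\Pi_N|\le N^{1/4}$. Let $\widehat D$ be the empirical disparity on the first half of the sample, and let $\epsilon_N=2\sqrt m\,N^{-1/4}$. If a group–label cell is empty, output $1/2$. Otherwise, among $\Pi_N$-measurable functions, choose:

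- a score $h$ minimizing the empirical loss subject to $\|\widehat Dh\|\le\epsilon_N$;
- a probe $\varphi$ maximizing $\hat\sigma=\sigma_{\min}(\widehat D\varphi)$, with the sign of $\varphi_1$ chosen so that $\det\widehat D\varphi\ge0$.

Apply Theorem 3 to the second half, with $\beta=2\epsilon_N$ and $\gamma=\max(\epsilon_N,\hat\sigma/2)$. Exact balance holds conditionally on the first half, and hence unconditionally.

Now fix a non-degenerate $P$. The subspaces of linear relations among the measures $Q_{ay}-Q_{1y}$ restricted to $\Pi_N$ decrease to $\{0\}$, so they equal $\{0\}$ from some $N_0$ onward. There is therefore a $\Pi_{N_0}$-measurable probe $\varphi^\circ$ with $D\varphi^\circ=\gamma^\circ I$ and $\gamma^\circ>0$.

With probability tending to one, all cell counts in both halves are $\Omega(N)$. Given this, each empirical $Q_{ay}$ has expected $\ell_1$ error $O(N^{-3/8})$ on $\Pi_N$. So with probability tending to one, all these errors, and the errors in the base rates, are at most $N^{-1/4}$.

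On this event, empirical losses are uniformly accurate to $o(1)$, and $\widehat D$ is accurate to $\epsilon_N$ on all $\Pi_N$-measurable scores and probes. For large $N$, it follows that $\|Dh\|\le\beta$, $\gamma=\hat\sigma/2\ge\gamma^\circ/3$ and $\sigma_{\min}(D\varphi)\ge\gamma$. The segment from $\widehat D\varphi$ to $D\varphi$ contains no singular matrix, so $\det D\varphi>0$. Part 2 of Theorem 3 therefore applies, with $\rho\to0$.

It remains to compare $h$ with an arbitrary balanced score $h^*$. Let $h_N$ be the conditional expectation of $h^*$ given $\Pi_N$, under the average of the $Q_{ay}$. By martingale convergence, $h_N\to h^*$ in each $L^1(Q_{ay})$, so $t_N:=\|Dh_N\|/\gamma^\circ\to0$. The function
$$\frac{h_N-\langle Dh_N,\varphi^\circ\rangle/\gamma^\circ+t_N}{1+2t_N}$$
takes values in $[0,1]$ and is balanced. It is thus a candidate for $h$ on the event above, and its loss tends to that of $h^*$. Finally, the learner's own mean score is balanced, so its loss is never below the infimum. ∎

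## B More details on the cost of balance (Section 4)

**Proof of Proposition 5.** Degeneracy gives coefficients $c_{ay}$, not all zero, with $\sum_{a,y}c_{ay}Q_{ay}=0$ and $\sum_ac_{ay}=0$ for each $y$. Choose a cell with coefficient $c\ne0$, let $Q$ be its law, and fix $x\in\mathcal X$. Obtain $P^{(t)}$ by replacing $Q$ with $(1-t)Q+t\delta_x$. Exact balance at $P^{(t)}$ gives
$$0=\sum_{a,y}c_{ay}Q^{(t)}_{ay}\bar h_{P^{(t)}}=tc\,\big(\bar h_{P^{(t)}}(x)-Q\bar h_{P^{(t)}}\big).$$
The laws of $N$ draws under $P^{(t)}$ and $P$ are within $Nt$ in total variation, so $\bar h_{P^{(t)}}\to\bar h_P$ uniformly as $t\to0$. Dividing by $tc$ and taking this limit gives $\bar h_P(x)=Q\bar h_P$ for every $x$. ∎

**Proof of Proposition 6.** Let $q=2+\log(1/\sigma)$ and $\theta=(8qN)^{-1/2}\le\gamma/4$. For $t\in\{0,\theta\}$, modify $P^\gamma$ by setting the flip probability in cell $(2,1)$ to $1/4+t$. Let $\bar h_t$ be the resulting mean score, and define
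$$U=\frac14\sum_x|\hat h(x)-x_1|\in[0,1],\qquad R(t)=\mathbb E_tU=\frac14\sum_x|\bar h_t(x)-x_1|.$$
Averaged over the two groups of $P^\gamma$, the feature $X$ is uniform and $\Pr[Y=X_1\mid X]=3/4$. So $\mathcal L_{P^\gamma}=1/4+R(0)/2$.

At $t=\theta$, the signed measure $Q_{21}-Q_{11}$ integrates $x_1$ to $-\theta$ and $\bar h_\theta$ to zero. Each of its four entries has size at most $\gamma+\theta\le2\gamma$. Hence $\theta\le8\gamma R(\theta)$.

The likelihood ratio for one draw is $1+\zeta$, with $\mathbb E_0\zeta=0$ and $|\zeta|\le4\theta$. Hoeffding's lemma gives $\mathbb E_0(1+\zeta)^q\le\mathbb E_0e^{q\zeta}\le e^{8q^2\theta^2}$. By Hölder's inequality and $U\le1$,
$$R(\theta)\le R(0)^{1-1/q}e^{8qN\theta^2}=e\,R(0)^{1-1/q}.$$
So $R(0)\ge z\cdot z^{1/(q-1)}$, where $z=\theta/(8e\gamma)=\sigma/(8e\sqrt{8q})$. Finally, $\sigma^{1/(q-1)}\ge1/e$ and $8e\sqrt{8q}\le(32e)^{q-1}$, which give $R(0)\ge z/(32e^2)$. ∎

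## C More details on calibration (Section 5)

**Fact 10** (Mityagin, 2015). A real analytic function on a connected open set either vanishes identically or has a zero set of Lebesgue measure zero.

**Proof of Proposition 7.** For bounded measurable $g$, define
$$F_g(P)=\mathbb E_1\big[(Y-V)g(V)\,\mathbb 1\{T<\infty\}\big].$$
Regard the new individual as part of one extra draw, and write $P(\omega)$ for the probability of a draw $\omega$. The contribution of $\{T=N\}$ is a homogeneous polynomial of degree $N+1$ in these probabilities. At complex arguments with $|z(\omega)|\le CP_0(\omega)$, its modulus is at most $\|g\|_\infty C^{N+1}\Pr_{P_0}[T=N]$. These bounds are summable for every $C$, so the series defines an entire function. Each $P(\omega)$ is polynomial in the parameters, so $F_g$ is analytic on $\mathcal E$.

Suppose the learner is exactly calibrated on a set that is not null. By Fact 10, every $F_g$ vanishes on all of $\mathcal E$. Take all $Q_{ay}$ uniform, with base rate $\mu$, and take $g(v)=\mu-v$. The new label is then independent of $(T,V)$, so
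$$\mathbb E\big[(\mu-V)^2\,\mathbb 1\{T<\infty\}\big]=0.$$
Within $\{T<\infty\}$, all members of $\mathcal E$ have the same null events. Under $P_0$, where $T<\infty$ almost surely, we get both $V=1/3$ and $V=2/3$ almost surely. This is a contradiction. ∎

## D More details on exact fairness (Section 6)

### D.1 Proof of Theorem 8

Run steps 1 and 3 forever, and toss the stopping coins afterwards. Given this run, round $t$ is reached with probability $B_t=\prod_{j<t}(1-q_j)$. It supplies the output with probability $w_t=B_tq_t=\theta^2B_ts_t$. Write $\mathbb E_t$ for expectation given the draws before round $t$, which determine $u_t$, $B_t$ and $w_t$.

**The algorithm is well defined.** Let $z_t=2\theta\langle u_t,\xi_t\rangle+3\theta^2$. If $s_t\in(0,1]$, then $|z_t|\le3\theta\le1/28$, and
$$(1-q_t)^2s_{t+1}=(1-\theta^2s_t)^2-\|u_t+\theta s_t\xi_t\|^2\ge s_t(1-z_t)>0.\tag{5}$$
By induction, $\|u_t\|<1$ on every run.

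**One round.** Let $J_t(h)=\mathcal L_P(h)+\lambda\langle u_t,c_P(h)\rangle$, and let $\hat J_t$ be its empirical version from step 1. The terms being averaged lie in an interval of length $1+2\lambda$. The maximal inequality for bounded variables gives
$$\mathbb E_tJ_t(h_t)-\min_hJ_t(h)\le\mathbb E_t\max_h(J_t-\hat J_t)(h)\le(1+2\lambda)\sqrt{\frac{\log|\mathcal H|}{2n_0}}\le\frac\varepsilon2.$$
Let $\mathcal L^*$ be the loss of the best fair mixture. Averaging over that mixture gives $\min J_t\le\mathcal L^*$. The margin gives $\min J_t\le1-\lambda\kappa\|u_t\|$. Since $\xi_t$ uses a fresh draw, we obtain
$$\mathbb E_t\big[\mathcal L_P(h_t)+\lambda\langle u_t,\xi_t\rangle\big]\le\mathcal L^*+\varepsilon/2,\tag{6}$$
$$\mathbb E_t\langle u_t,\xi_t\rangle\le-\kappa/4\qquad\text{whenever }\|u_t\|\ge1/2.\tag{7}$$

**Sample size.** Let $g_t=1/s_t\ge1$. By (5) and the bound $(1-z)^{-1}\le1+z+2z^2$ for $|z|\le1/2$,
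$$g_{t+1}\le g_t\big(1+2\theta\langle u_t,\xi_t\rangle+21\theta^2\big).$$
Note that $21\theta^2\le\theta\kappa/4$. If $\|u_t\|\ge1/2$, then (7) gives $\mathbb E_tg_{t+1}\le(1-\theta\kappa/4)g_t$. Otherwise $g_t\le4/3$ and $g_{t+1}\le g_t+2\theta$. In both cases,
$$\mathbb E_tg_{t+1}\le(1-\theta\kappa/4)g_t+3\theta.$$
Let $C=32/(\theta\kappa)$. The arithmetic–geometric mean inequality gives $C\theta^2/g_t+\theta\kappa g_t/8\ge4\theta$. Therefore
$$\begin{aligned}\mathbb E_t\big[(1-q_t)(C+g_{t+1})\big]&\le C+g_t-\frac{C\theta^2}{g_t}-\frac{\theta\kappa g_t}4+3\theta\\&\le C+g_t-\theta-\frac{\theta\kappa g_t}8\ \le\ \Big(1-\frac{\theta^2\kappa}{32}\Big)(C+g_t).\end{aligned}$$
Multiply by $B_t$ and iterate. Since $g_t\ge g_0=1$, we get $\mathbb EB_t\le(1-\theta^2\kappa/32)^t$. The number of rounds thus has geometric tails and mean at most $32/(\theta^2\kappa)$, and each round uses at most $n_0+1$ draws. In particular, $\sum_tw_t=1$ almost surely.

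**Exactness.** The update in step 3 says that $\theta B_{t+1}u_{t+1}=\theta B_tu_t+w_t\xi_t$. Consequently,
$$\mathbb E\,c_P(\hat h)=\sum_t\mathbb E[w_tc_P(h_t)]=\sum_t\mathbb E[w_t\xi_t]=\lim_{t\to\infty}\theta\,\mathbb E[B_tu_t]=0.$$

**Loss.** Since $1-q_t\ge(1-q_t)^2$, inequality (5) gives $w_{t+1}\ge w_t(1-z_t)$. Summing over $t$, we get $\sum_tw_tz_t\ge w_0=\theta^2$. Equivalently, $\sum_tw_t\langle u_t,\xi_t\rangle\ge-\theta$. Multiplying (6) by $w_t$, summing and taking expectations,
$$\mathbb E\sum_tw_t\mathcal L_P(h_t)\le\mathcal L^*+\varepsilon/2+\lambda\theta\le\mathcal L^*+\varepsilon.\qquad∎$$

### D.2 Proof of Theorem 9

**Fact 11** (Richter, 1957). The integral of an integrable $\mathbb R^d$-valued function against a finite measure is a finite nonnegative combination of its values.

**A three-score assignment.** By linear independence, some $\chi:\mathcal X\to\mathbb R$ has $Q_{ay}\chi=y-\mu$ for all $a,y$. For small $t>0$ and $j\in\{-1,0,1\}$, define
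$$f^1(v_j\mid x)=\tfrac13+jt\chi(x)>0,\qquad v_j=\mu+3jt\mu(1-\mu).$$
In every group, $\Pr[V=v_j]=1/3$ and $\Pr[V=v_j,Y=1]=v_j/3$. So $f^1$ is fair, and its scores are robust. Its loss is $2\mu(1-\mu)-2\operatorname{Var}V$, which proves the last claim of the theorem.

**Upper bound.** Take any fair assignment with robust scores. Let $S$ consist of its scores together with $v_{-1},v_0,v_1$. Full support implies $S\subset(0,1)$. Let $\mathcal H=S^{\mathcal X}$, whose mixtures give all assignments with scores in $S$. We claim that the margin at $P$ is positive.

If it is not, some $u\ne0$ has $\langle u,c_P(f)\rangle\ge0$ for all assignments $f$. Write the coordinates of $u$ as $u_{a,v}$ and $u_a$, and set $u_1=-\sum_{a\ge2}u_a$. Then $\sqrt{2k}\,\langle u,c_P(f)\rangle=\sum_v\Lambda_vf(v\mid\cdot)$, for the signed measures
$$\Lambda_v=\sum_a\Big[\mu\big((1-v)u_{a,v}+vu_a\big)Q_{a1}-(1-\mu)\,v\,u_{a,v}\,Q_{a0}\Big].$$

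Since $c_P(f^1)=0$, the assignment $f^1$ minimizes this linear function. At any $x$, we can move a little probability from $v_j$ to any $v\in S$, so $\Lambda_v\ge\Lambda_{v_j}$ pointwise. In particular, the three measures $\Lambda_{v_j}$ coincide.

By linear independence, $\alpha_a=vu_{a,v}$ and $\beta_a=(1-v)u_{a,v}+vu_a$ each take a single value over $v\in\{v_{-1},v_0,v_1\}$. The polynomial $u_av^2-(\alpha_a+\beta_a)v+\alpha_a$ then has three distinct roots. Hence $u_a=\alpha_a=\beta_a=0$ for every $a$, and $\Lambda_{v_j}=0$.

It follows that $\Lambda_v\ge0$ for every $v\in S$. Since $v$ is robust and all $u_a$ vanish, $\Lambda_vz=0$ for some strictly positive $z$. So $\Lambda_v=0$, and linear independence gives $u_{a,v}=0$. Thus $u=0$, a contradiction.

The margin is continuous in $P$, so it is at least some $\kappa>0$ on a neighborhood. Theorem 8 gives a learner that is exactly fair on this neighborhood. Its loss at $P$ is at most $\varepsilon$ above that of the assignment we started from.

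**Lower bound.** Consider a learner that is exactly fair on a neighborhood of $P$. Obtain $P'$ from $P$ by replacing $X$, with a small probability $\eta>0$, by an independent uniform feature. Then $P'\in\mathcal E$ lies in that neighborhood.

Under $P$, let $\nu$ be the sum over $x$ of the laws of $\hat h(x)$, and let $z_v(x)$ be the density at $v$ of the law of $\hat h(x)$ with respect to $\nu$. Define $\nu'$ and $z'_v$ likewise under $P'$. Both distributions have full support and the learner halts almost surely, so $\nu$ and $\nu'$ have the same null sets.

For almost every $v$, we have $\sum_xz'_v(x)=1$, and calibration at $P'$ reads
$$\mathbb E_a\Big[(Y-v)\Big((1-\eta)z'_v(X)+\frac\eta{|\mathcal X|}\Big)\Big]=0\quad\text{for all }a,$$
with the expectation taken under $P$. So almost every $v$ is robust at $P$. Calibration at $P$ also gives $\mathbb E_a[(Y-v)z_v(X)]=0$ for all $a$ and almost every $v$.

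Restrict $\nu$ to the set where both statements hold, and apply Fact 11 to $v\mapsto(z_v(x),\,vz_v(x))_{x\in\mathcal X}$. We obtain finitely many robust scores $v_i$ and weights $\pi_i\ge0$ with
$$\sum_i\pi_iz_{v_i}(x)=1,\qquad\sum_i\pi_iv_iz_{v_i}(x)=\bar h_P(x)\qquad\text{for all }x.$$
The assignment $f(v_i\mid x)=\pi_iz_{v_i}(x)$ is calibrated and has the learner's mean score. It is therefore balanced and has the learner's loss. This loss is at least $\mathcal L^\circ(P)$. ∎
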